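# Exact Worst-Case Rates for Derivative Estimates Based on Spline Smoothing of Clustered Data

Claude

*Autonomous unpublished manuscript*

The smoothing spline of order $2m$ is used to estimate the $j$th derivative of a function in $W_2^k[0,1]$, for integers $0\le j<k<m$, from $n$ equally weighted noisy values. For partitions whose gaps lie between $1/(rn)$ and $\kappa/n$, with $\kappa\ge4$ fixed and $r\ge 8$, we determine the worst-case integrated mean square error at the best smoothing parameter, for large $n$ and up to constants independent of $n$ and $r$. The rate known for uniform partitions persists over this class if and only if $r$ stays bounded. For cubic splines and $k=1$ the error has order $\min\{r^{1/9}n^{-2/3},n^{-3/5}\}$. For independent, identically distributed errors the lower bound covers every data-dependent choice of the smoothing parameter. We also give two-sided bounds for exact data. These show that the sharp power of the mesh ratio for natural spline interpolation is $m-k-\frac12$.

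## 1. Introduction

Ragozin [10, Theorem 5.8] proved that the order of a smoothing spline need not match the smoothness of the function being sampled. If $f\in W_2^k$, $j<k\le m$, and $f$ is observed with noise at $n$ equally spaced points, then a suitably tuned smoothing spline of order $2m$ estimates $f^{(j)}$ with integrated mean square error

$$O\big(n^{-2(k-j)/(2k+1)}\big).\tag{1.1}$$

His closing remark suggests that equal spacing can be relaxed to a bounded mesh ratio. His bounds for exact data also depend on that ratio.

Later work extends these results in two directions. Irregular but evenly spread points are treated by Cox [4], Utreras [12] and, for kernels smoother than $f$, Wang and Jing [14]. When the penalty is finite on $f$, which here means $k=m$, the points need not be separated at all; see Wendland and Rieger [15] and, for random designs, Ma, Pathak and Wainwright [7]. For $k<m$ and uneven points, the interpolation bounds of Narcowich, Ward and Wendland [8] and Wynne, Briol and Girolami [16], for kernels with native space $W_2^m$, contain the mesh ratio to the power $m-k$. These upper bounds do not decide whether clustering does any harm once the data are noisy and the smoothing parameter is well chosen.

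We show that it does, and find the exact amount. Fix integers $1\le k<m$ and put

$$\nu=2(m-k)-1,\qquad \omega=\frac{\nu}{2m-2}\in(0,1),\qquad \tau_j=\frac{2(k-j)-\omega}{2k+1-\omega}.$$

Consider partitions with all gaps at most $\kappa/n$ and at least $1/(rn)$, where $\kappa\ge4$ is fixed and $8\le r\le\infty$. For $j<k$, a fixed positive noise level and large $n$, Theorem 5.6 shows that the worst-case error at the best smoothing parameter has exact order

$$R_j(n,r)=\min\Big\{r^{\frac{\nu(2j+1)}{(2m-1)(2k+1)}}\,n^{-\frac{2(k-j)}{2k+1}},\ \ n^{-\tau_j}\Big\}.\tag{1.2}$$

Thus the condition suggested in [10] is the weakest possible condition on the mesh ratio: any unbounded growth allows (1.1) to fail. With no separation condition the exponent itself changes, from $2/3$ to $3/5$ when $m=2$ and $k=1$.

For independent, identically distributed errors the lower bound holds simultaneously for all values of the smoothing parameter, so neither cross-validation nor any other rule avoids it. One fixed function already exhibits the exponent $\tau_j$, up to a logarithmic factor (Theorem 5.7). Our partitions contain a uniform grid of at least $n/4$ points, so discarding all the other observations would restore (1.1).

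The lower bounds come from clusters which force the spline to acquire a large $(m-1)$st derivative and carry it far beyond the cluster. The matching upper bound needs half a derivative more than the Hilbert space arguments of [10] supply. We obtain it by combining Shadrin's theorem on spline projectors [9, 11] with a representation of the smoothing spline as an average of interpolating splines [5].

Section 2 fixes the notation and bounds the effect of noise. Section 3 proves the estimate which gains the half derivative. Sections 4 and 5 give the two-sided bounds for exact and noisy data.

## 2. Notation and Basic Estimates for the Smoothing Operator

We work on $[0,1]$ and write $\langle u,v\rangle_j=\int_0^1u^{(j)}v^{(j)}$ and $|u|_j^2=\langle u,u\rangle_j$. Unless otherwise stated, $C$ and $c$ are positive constants depending only on $m$. For $\Delta=\{0\le x_1<\dots<x_n\le1\}$, $n\ge m$, let

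$$\bar\Delta=\max\{x_{i+1}-x_i,\ x_1,\ 1-x_n\},\qquad \underline\Delta=\min\{x_{i+1}-x_i\}.$$

Let $\mathcal P(n,h,q)$ be the class of $n$-point partitions with $\bar\Delta\le h$ and $\underline\Delta\ge q$. Functions are identified with their samples when convenient. We put $\langle u,v\rangle_\Delta=n^{-1}\sum u(x_i)v(x_i)$, with norm $\|\cdot\|_\Delta$.

For $\lambda>0$ the smoothing spline $S_\lambda y$ is the function attaining

$$J_\lambda(y)=\min_{u\in W_2^m}\big\{\|y-u\|_\Delta^2+\lambda|u|_m^2\big\},\tag{2.1}$$

and $S_0y$ is the natural spline interpolant. Note that $J_\lambda^{1/2}$ is a seminorm, that $J_\lambda(y)/\lambda$ is nonincreasing in $\lambda$, and that $\lambda|S_\lambda y|_m^2\le J_\lambda(y)\le\|y\|_\Delta^2$. The minimizer satisfies

$$\langle y-S_\lambda y,v\rangle_\Delta=\lambda\langle S_\lambda y,v\rangle_m,\qquad v\in W_2^m.\tag{2.2}$$

Let $\Omega$ be the symmetric matrix with $y^T\Omega y=|S_0y|_m^2$. Its null space consists of the samples of polynomials of degree less than $m$. The sample of $S_\lambda y$ is $A(\lambda)y$, where $A(\lambda)=(I+n\lambda\Omega)^{-1}$. By (2.2),

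$$\|S_\lambda y\|_\Delta^2+\lambda|S_\lambda y|_m^2=\langle y,A(\lambda)y\rangle_\Delta\le\|y\|_\Delta^2.\tag{2.3}$$

We use two standard inequalities (see [1, Sect. 3]):

$$t^{2j}|u|_j^2\le C\big(|u|_0^2+t^{2l}|u|_l^2\big),\qquad 0<t\le1,\quad 0\le j\le l\le m,\tag{2.4}$$

and, on an interval $T$,

$$\max_Tu^2\le C\Big(t^{-1}\int_Tu^2+t^{2l-1}\int_T(u^{(l)})^2\Big),\qquad 0<t\le|T|,\quad 1\le l\le m.\tag{2.5}$$

We also fix two $C^\infty$ functions with values in $[0,1]$. The function $\phi$ is nonzero and has support in $(0,1)$. The function $\psi$ has support in $(-2,2)$ and equals $1$ on $[-1,1]$.

When $\bar\Delta\le h$, the length scale of the smoothing is

$$\ell=(nh\lambda+h^{2m})^{1/2m}.\tag{2.6}$$

The next two lemmas require no lower bound on the gaps.

**LEMMA 2.7.** *If $\bar\Delta\le h$, $\lambda>0$ and $\ell\le1/(4m)$, then for $0\le j\le m$*

$$\sup_{\lambda'\ge\lambda}|S_{\lambda'}y|_j^2\le C\ell^{2(m-j)}\lambda^{-1}\langle y,A(\lambda)y\rangle_\Delta.$$

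*Proof.* Cut $[0,1]$ into intervals of lengths between $3mh$ and $6mh$. The interior of each contains $m$ points of $\Delta$ at mutual distances at least $h$. Comparing $u$ with its Lagrange polynomial at those points gives the familiar sampling inequality

$$|u|_0^2\le C\big(nh\|u\|_\Delta^2+h^{2m}|u|_m^2\big).$$

Since $nh\le\ell^{2m}/\lambda$ and $h\le\ell$, (2.4) yields

$$\ell^{2j}|u|_j^2\le C\ell^{2m}\lambda^{-1}\big(\|u\|_\Delta^2+\lambda|u|_m^2\big).$$

Take $u=S_{\lambda'}y$, and use (2.3) and $A(\lambda')\le A(\lambda)$. ∎

**LEMMA 2.8.** *For every partition and $0<\lambda\le1$, $\operatorname{Tr}A(\lambda)\le C\lambda^{-1/2m}$.*

*Proof.* We use a subdivision in the manner of Birman and Solomjak [2]. Given $N\ge1$, take as break points the numbers $l/N$, $0\le l<N$, and the nodes $x_{\lceil ln/N\rceil}$, $1\le l\le N$. Each resulting interval has length at most $1/N$ and contains at most $n/N$ other nodes. If $u$ has an $m$-fold zero at every break point, Taylor's formula gives $\|u\|_\Delta^2\le N^{-2m}|u|_m^2$.

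Let $\alpha_1\ge\alpha_2\ge\cdots$ be the eigenvalues of $A(\lambda)$. If $2mN<p\le n$, then $u=S_\lambda y$ has these zeros for some $y\ne0$ in the span of the first $p$ eigenvectors. By (2.3), $\|u\|_\Delta^2\ge\alpha_p(\|u\|_\Delta^2+\lambda|u|_m^2)$, so $\alpha_p\le(1+\lambda N^{2m})^{-1}$. Hence

$$\operatorname{Tr}A(\lambda)\le2m\sum_{N\ge0}(1+\lambda N^{2m})^{-1}\le C\lambda^{-1/2m}.\qquad∎$$

## 3. Relations Between Smoothing and Interpolating Splines

For a finite set $X\subset[0,1]$ of at least $m$ points, let $S^X$ denote natural spline interpolation of order $2m$ on $X$. Let $V_X(x)$ be the smallest interval containing $x$ and $m$ points of $X$ nearest to $x$. Let $\#_X(x,x')$ be the number of points of $X$ strictly between $x$ and $x'$.

Our first lemma is a local version, for natural splines, of Volkov's theorem [13] that the $(m-1)$st derivatives of interpolating splines converge on arbitrary meshes.

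**LEMMA 3.1.** *There is $\theta=\theta(m)\in(0,1)$ such that, for $g\in W_2^m$ and $0\le j\le m-1$,*

$$|(g-S^Xg)^{(j)}(x)|\le C|V_X(x)|^{m-1-j}\sup_{x'}\theta^{\#_X(x,x')}|g^{(m-1)}(x')|.$$

*Proof.* Write $X=\{\xi_1<\dots<\xi_N\}$. Let $B_1,\dots,B_{N-m}$ be the B-splines of order $m$ on these knots, normalized by $\int B_l=(\xi_{l+m}-\xi_l)/m$. The inverse $(\beta_{li})$ of their Gram matrix satisfies

$$|\beta_{li}|\le C\gamma^{|l-i|}/(\xi_{l+m}-\xi_l),\qquad\gamma=\gamma(m)\in(0,1).\tag{3.2}$$

For arbitrary knot sequences with $m$-fold end knots, this consequence of Shadrin's theorem [11] is [9, Lemma 4.1, (4.2)]. To pass to our sequence, add $m$-fold knots at $-1$ and $2$, and then delete the extra B-splines one at a time from the ends. All the Gram matrices involved are totally nonnegative [6], so their inverses have checkerboard signs. Deleting an end index $e$ replaces $\beta_{li}$ by $\beta_{li}-\beta_{le}\beta_{ei}/\beta_{ee}$. Both terms and their difference are zero or have sign $(-1)^{l+i}$. Thus no entry grows in absolute value, which proves (3.2).

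Put $s=S^Xg$ and $D_i=(m-1)!\,g[\xi_i,\dots,\xi_{i+m-1}]$. We have $s^{(m)}=\sum c_lB_l$, and the Peano formula for divided differences gives $\int B_is^{(m)}=D_{i+1}-D_i$. Therefore (3.2) implies

$$|c_l|\int B_l\le C\sum_i\gamma^{|l-i|}|D_i|.$$

Let $\xi_p,\dots,\xi_{p+m-1}$ be the points of $X$ in $V=V_X(x)$. The function $s^{(m-1)}$ takes the value $D_p$ in $V$, and only those $B_l$ with $|l-p|\le m$ can be nonzero on $V$. Hence

$$\max_V|s^{(m-1)}|\le C\sum_i\gamma^{|p-i|}|D_i|.$$

Now $D_i=g^{(m-1)}(x_i')$ for some $x_i'\in[\xi_i,\xi_{i+m-1}]$, and $\#_X(x,x_i')\le|p-i|+m$. With $\theta=\gamma^{1/2}$, the last sum is at most $C$ times the supremum in the lemma. The same is true of $\max_V|g^{(m-1)}|$. By Rolle's theorem, each derivative of $g-s$ of order less than $m$ has a zero in $V$. Integrating $m-1-j$ times finishes the proof. ∎

The identity in the next lemma is a form of the implicit regularization formula for determinantal sampling; see Fanuel, Schreurs and Suykens [5] and the references there. We include a proof, together with the estimate we need for the random set.

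**LEMMA 3.3.** *Let $\bar\Delta\le h$ and $\lambda\ge0$. There is a random subset $X$ of $\Delta$, with at least $m$ points, such that*

$$S_\lambda=\mathcal E\,S^X,\qquad \mathcal E\,\theta^{\#(X\cap T)}\le Ce^{-c|T|/\ell}$$

*for every open interval $T\subset[0,1]$. Here $\mathcal E$ denotes the average over $X$.*

*Proof.* For $\lambda=0$ take $X=\Delta$. Otherwise put $Q=n\lambda\Omega$. For $X\subset\Delta$ consider the linear system

$$u_i=y_i\quad(x_i\in X),\qquad (Qu)_i=0\quad(x_i\notin X).$$

Its determinant $w_X$ is the principal minor of $Q$ on the complement of $X$. If $\#X\ge m$, then $w_X>0$, and the solution is the sample of $S^Xy$. If $\#X<m$, the homogeneous equations are linearly dependent, because $Q$ has rank $n-m$.

Solve $(I+Q)u=y$ by Cramer's rule. Each row of the augmented matrix is the sum of a row of $[I\mid y]$ and a row of $[Q\mid0]$. Expand all the determinants by linearity in the rows. The terms with $\#X<m$ vanish, and we obtain, at the nodes,

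$$S_\lambda y=\frac{\sum_Xw_XS^Xy}{\det(I+Q)},\qquad \sum_Xw_X=\det(I+Q).$$

Both sides of the first identity are natural splines with knots in $\Delta$, so it holds everywhere. We give $X$ probability proportional to $w_X$.

Let $\Pi$ be the coordinate projection onto the nodes in $T$, and let $A_T$ be the corresponding principal submatrix of $A(\lambda)$. The same expansion gives

$$\mathcal E\,\theta^{\#(X\cap T)}=\frac{\det(I-(1-\theta)\Pi+Q)}{\det(I+Q)}=\det\big(I-(1-\theta)A_T\big)\le e^{-(1-\theta)\operatorname{Tr}A_T}.$$

Since $T$ contains $\lfloor|T|/4\ell\rfloor$ disjoint open intervals of length $4\ell$, it suffices to prove $\operatorname{Tr}A_T\ge c$ for $T=(z-2\ell,z+2\ell)$. Let $v$ be the sample of $\psi((x-z)/\ell)$. Then $v^Tv\ge\ell/h$, and $v^TQv\le Cn\lambda\ell^{1-2m}\le C\ell/h$. The Cauchy–Schwarz inequality

$$(v^Tv)^2\le\big(v^TA(\lambda)v\big)\big(v^T(I+Q)v\big)$$

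shows that $A_T$ has an eigenvalue at least $c$. ∎

Together these lemmas give a bound in which the smallest gap does not appear.

**PROPOSITION 3.4.** *Let $\bar\Delta\le h$, $\lambda\ge0$ and $0<t\le\ell\le1$. For $g\in W_2^m$ and $0\le j\le m-1$,*

$$|g-S_\lambda g|_j^2\le C\ell^{2(m-j)-1}\big(t^{-1}|g|_{m-1}^2+t|g|_m^2\big).$$

*Proof.* If $|V_X(x)|>2u$, then $(x-u,x+u)\cap(0,1)$ has length at least $u$ and contains fewer than $m$ points of $X$. By Lemma 3.3 this has probability at most $Ce^{-cu/\ell}$. Hence

$$\mathcal E|V_X(x)|^{2(m-1-j)}\le C\ell^{2(m-1-j)}.$$

Cut $[0,1]$ into consecutive intervals $T_p$ of lengths between $\ell$ and $2\ell$, and put $G_p=\max_{T_p}|g^{(m-1)}|$. Let $T_{pp'}$ be the open interval, possibly empty, between $T_p$ and $T_{p'}$. For $x\in T_p$, the supremum in Lemma 3.1 is at most $\sum_{p'}\theta^{\#(X\cap T_{pp'})}G_{p'}$. Average over $X$ and apply Cauchy–Schwarz to each term. This gives

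$$|(g-S_\lambda g)^{(j)}(x)|\le C\ell^{m-1-j}\sum_{p'}e^{-c|p-p'|}G_{p'}.$$

Young's inequality for sequences yields $|g-S_\lambda g|_j^2\le C\ell^{2(m-j)-1}\sum G_p^2$. Now apply (2.5) with $l=1$ to $g^{(m-1)}$ on each $T_p$. ∎

## 4. Sharp Bounds for Exact Data

The error is governed by $\ell$ and by a second length,

$$\delta=\max\big\{q,\ (nq\lambda/\ell)^{1/(2m-1)},\ (\lambda/\ell)^{1/(2m-2)}\big\}.$$

Put $M=\min\{1,\delta/(nq)\}$. Up to a constant, this is the largest fraction of the nodes which an interval of length $\delta$ can hold. The definition of $\delta$ says that

$$M\delta^{2m-2}\ge\lambda/\ell,\qquad\text{with equality if }\delta>q.\tag{4.1}$$

**THEOREM 4.2.** *Let $q>0$, $\Delta\in\mathcal P(n,h,q)$, $\lambda\ge0$ and $\ell\le1/(4m)$. For $f\in W_2^k$, $1\le k<m$, and $0\le j\le k$,*

$$|f-S_\lambda f|_j^2\le C\ell^{2(k-j)}(\ell/\delta)^\nu|f|_k^2.$$

*Proof.* Assume $|f|_k\le1$. From $q\le h\le\ell$, $nh\lambda\le\ell^{2m}$ and $nh\ge\frac12$ we get $\delta\le\ell$.

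As in [10, Theorem 4.17], we compare $f$ with a Tikhonov regularizer $g$, but we use the parameter $\delta^{2m}$. By [10, Theorems 2.5 and 2.10] and (2.4) applied to $g^{(k)}$, this function $g\in W_2^m$ satisfies

$$|f-g|_l\le C\delta^{k-l}\quad(0\le l\le k),\qquad |g|_l\le C\delta^{k-l}\quad(k\le l\le m).\tag{4.3}$$

Cut $[0,1]$ into intervals of lengths between $\delta$ and $2\delta$. Each holds at most $3nM$ nodes, so (2.5) gives

$$\|f-g\|_\Delta^2\le CM\delta^{2k-1}.\tag{4.4}$$

If $\delta>q$, then Lemma 2.7, (4.4) and (4.1) imply

$$|S_\lambda(f-g)|_j^2\le C\ell^{2(m-j)}\lambda^{-1}M\delta^{2k-1}=C\ell^{2(m-j)-1}\delta^{-\nu}.$$

If $\delta=q$, we make $g$ interpolate $f$, following the idea of [3, 8]. Add to $g$ the function

$$\sum_i(f-g)(x_i)\,\psi(4(x-x_i)/q).$$

The summands have disjoint supports and $M=1/n$. By (4.4) the $l$th seminorm of this correction is at most $Cq^{k-l}$. Thus (4.3) is preserved, and now $S_\lambda(f-g)=0$.

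In either case Proposition 3.4 with $t=\delta$ gives $|g-S_\lambda g|_j^2\le C\ell^{2(m-j)-1}\delta^{-\nu}$. Finally,

$$\ell^{2(m-j)-1}\delta^{-\nu}=\ell^{2(k-j)}(\ell/\delta)^\nu\ge\delta^{2(k-j)},$$

so $|f-g|_j^2$ obeys the same bound. ∎

For the lower bounds, define the *cluster* $(z,d,N)$ to be the set of points $z+ld/N$, $1\le l\le N$, where $N$ is a positive multiple of $m$. Put

$$P_{z,d}(x)=(x-z)^{m-1}\psi((x-z)/d).$$

When its support lies in $[0,1]$, $|P_{z,d}|_l^2$ is a positive constant times $d^{2m-1-2l}$. The following lemma gives two ways in which a function with small $m$th seminorm must differ from $f$.

**LEMMA 4.5.** *Let $f\in W_2^k$, $s\in W_2^m$, $0\le j\le k$ and $T=[z,z+w]\subset[0,1]$.*

(i) *Suppose $f=\chi$ on $T$, where $\chi\ne0$ is smooth and supported in the interior of $T$. If $|s|_m\le\frac12|\chi|_m$, then $|f-s|_j\ge|\chi|_m^2/(2|\chi|_{2m-j})$.*

(ii) *There is $c_0=c_0(m)>0$ with the following property. Suppose $\Delta$ contains the cluster $(z,d,N)$, $4d\le w$, and $f=aP_{z,d}$ on $T$, with $a>0$. If*

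$$\|f-s\|_\Delta^2\le c_0a^2(N/n)d^{2m-2},\qquad |s|_m^2\le a^2/(16w),$$

*then $|f-s|_j^2\ge ca^2w^{2(m-j)-1}$.*

*Proof.* For (i), integration by parts on $T$ gives

$$\tfrac12|\chi|_m^2\le\langle\chi-s,\chi\rangle_m\le|f-s|_j\,|\chi|_{2m-j}.$$

For (ii), split the cluster into $N/m$ progressions, each of $m$ points with step $d/m$. On one of them $\sum(f-s)^2\le mc_0a^2d^{2m-2}$. The $(m-1)$st difference of $f-s$ there, divided by $(d/m)^{m-1}$, has absolute value at most $(2m)^{m-1}(mc_0)^{1/2}a$. Choose $c_0$ to make this $a/2$. The corresponding quotient for $f$ is $(m-1)!\,a$, so $s^{(m-1)}\ge a/2$ at some point of $T$.

The oscillation of $s^{(m-1)}$ on $T$ is at most $w^{1/2}|s|_m\le a/4$. Hence $s^{(m-1)}\ge a/4$ on the right half of $T$, where $f=0$. With $\chi(x)=\phi(2(x-z)/w-1)$ we obtain

$$caw\le\int s^{(m-1)}\chi\le|f-s|_j\,|\chi|_{m-1-j}\le Cw^{j-m+3/2}|f-s|_j.\qquad∎$$

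Our partitions are assembled as follows. Suppose $4/n\le h\le1/(4m)$ and $0<q\le1/(8n)$. Let $H=1/\lceil1/h\rceil$ and $\eta=H/\lfloor H/q\rfloor$, so that $h/2\le H\le h$ and $q\le\eta\le2q$. Start with the *coarse grid* $H\mathbb Z\cap[0,1]$, which has at most $n/2$ points. Add clusters lying in $\eta\mathbb Z$, with at most $n/2$ points in all. Then bring the total to $n$ with points of $\eta\mathbb Z\cap[\frac34,1]$, a set of more than $n$ points. The resulting partition belongs to $\mathcal P(n,h,q)$.

**THEOREM 4.6.** *Let $1\le k<m$, $h\ge4/n$, $0<q\le1/(8n)$, $\lambda\ge0$ and $\ell\le1/(4m)$. There are $\Delta\in\mathcal P(n,h,q)$ and $f$ with $|f|_k=1$ such that*

$$|f-S_\lambda f|_j^2\ge c\,\ell^{2(k-j)}(\ell/\delta)^\nu,\qquad0\le j\le k.$$

*Proof.* Fix a coarse point $z\in[\frac14,\frac12]$. For $u\le\ell/4$,

$$n^{-1}\#\{\text{coarse points }x:\ 0<|x-z|<u\}\le8u\lambda\ell^{-2m}.\tag{4.7}$$

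Indeed, the count is at most $4u/h$. If it is nonzero, then $\ell>2h$, and hence $\ell^{2m}\le2nh\lambda$.

First use no cluster, and take $f(x)=\phi((x-z)/w)$ with $w\le\ell/4$. For $\lambda>0$, (4.7) gives $|S_\lambda f|_m^2\le\|f\|_\Delta^2/\lambda\le Cw\ell^{-2m}$. For $\lambda=0$ it gives $S_0f=0$. Since $|f|_m^2=|\phi|_m^2w^{1-2m}$, Lemma 4.5(i) applies when $w$ is a small fixed multiple of $\ell$. It yields

$$|f-S_\lambda f|_j^2\ge c\ell^{2(k-j)}|f|_k^2.$$

We may therefore assume that $\delta/\ell$ is smaller than any prescribed positive constant.

Put $N=m\lceil nM/(4m)\rceil$. Since $nM\ge1$ and $n\ge16m$, we have $nM/4\le N\le n/2$ and $N\eta\le4m\delta$. For a constant $K\ge4m$ to be fixed, choose a multiple $d$ of $N\eta$ in $[K\delta,2K\delta]$. Use the single cluster $(z,d,N)$, and set

$$f=P_{z,d},\qquad v=P_{z,\ell/8},\qquad s=S_\lambda f.$$

For $d\le\ell/8$, the difference $f-v$ vanishes at $z$ and on the cluster. By (4.7), $\|f-v\|_\Delta^2\le2\lambda/\ell$. Also $|v|_m^2\le C/\ell$. The minimizing property of $s$, for $\lambda>0$ or $\lambda=0$, gives

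$$\|f-s\|_\Delta^2\le C_1\lambda/\ell,\qquad|s|_m^2\le C_1/\ell,$$

with $C_1\ge1$ independent of $K$.

By (4.1), $(N/n)d^{2m-2}\ge K^{2m-2}\lambda/(4\ell)$. Fix $K$ with $c_0K^{2m-2}\ge4C_1$, and put $w=\ell/(16C_1)$. For small $\delta/\ell$ we have $4d\le w$, and Lemma 4.5(ii) gives $|f-s|_j^2\ge c\ell^{2(m-j)-1}$. Since $|f|_k^2\le C\delta^\nu$, the theorem follows on normalizing $f$. ∎

*Remark.* For $\lambda=0$ we have $\ell=h$ and $\delta=q$. In the range of Theorem 4.6, the largest value of $|f-S_0f|_j/|f|_k$ over $f$ and $\mathcal P(n,h,q)$ therefore has exact order

$$h^{k-j}(h/q)^{m-k-1/2}.$$

## 5. Sharp Rates for Noisy Data

Now let $y_i=f(x_i)+\varepsilon_i$, where the errors are uncorrelated, with mean zero and variance $\sigma^2>0$. For deterministic $\lambda$,

$$E|f-S_\lambda y|_j^2=|f-S_\lambda f|_j^2+E|S_\lambda\varepsilon|_j^2.\tag{5.1}$$

By the *independent case* we mean that the errors are also independent, with a common distribution which does not depend on $n$. Throughout this section $0\le j<k$, and the coarse grid is the one for $h=4/n$.

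The cluster in Theorem 4.6 is adapted to one value of $\lambda$, and a larger value can smooth it away. To prevent this we use clusters at many scales.

A *chain* is a finite sequence of clusters $(z_i,d_i,N_i)$, with scales $b_i\ge1/n$ and amplitudes $a_i>0$, subject to the following conditions. The windows $W_i=[z_i-2b_i,z_i+2b_i]$ are disjoint subsets of $[0,\frac14]$. The nodes in $W_i$ are the coarse points there and the $i$th cluster. Finally, with $U_i=a_i^2b_i^{2m-1}$,

$$\begin{gathered}b_{i+1}=4b_i,\qquad d_i\le b_i,\qquad a_{i+1}^2\le\tfrac12a_i^2,\qquad U_{i+1}\ge2U_i,\\ 2^{-2m-1}b_i^{2m-1}\le(N_i/n)d_i^{2m-2}\le b_i^{2m-1}.\end{gathered}\tag{5.2}$$

**LEMMA 5.3.** *Given a chain, let $F=\sum a_lP_{z_l,d_l}$.*

(i) *If $i$ is an index of the chain and $0<\lambda\le b_i^{2m}$, then $J_\lambda(F)\le CU_i$.*

(ii) *For each $C_1\ge1$ there are an integer $i_0\ge1$ and numbers $e_0\in(0,1)$ and $c>0$, depending only on $m$ and $C_1$, with the following property. Suppose that $d_l\le e_0b_l$ for all $l$, that $i$ and $i+i_0$ are indices of the chain, and that $f\in W_2^k$ equals $F$ on the windows. If $(b_i/4)^{2m}\le\lambda\le b_i^{2m}$ and $J_\lambda(f)\le C_1U_i$, then*

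$$|f-S_\lambda f|_j^2\ge cU_ib_i^{-2j}.$$

*Proof.* An interval of length $u\ge1/n$ holds at most $Cnu$ coarse points. For $l<i$, comparison with zero in (2.1) gives

$$J_\lambda(a_lP_{z_l,d_l})\le Ca_l^2d_l^{2m-2}(N_l/n+b_l)\le CU_l.$$

For $l\ge i$, compare with $a_lP_{z_l,u}$, where $u=\max\{d_l,b_i\}$. The penalty is at most $C\lambda a_l^2/b_i$. The residual is zero if $d_l\ge b_i$. Otherwise it vanishes on the cluster, is bounded by $Ca_lb_i^{m-1}$, and is nonzero at no more than $Cnb_i$ nodes. Thus

$$J_\lambda(a_lP_{z_l,d_l})\le Ca_l^2b_i^{2m-1}.$$

The square roots of these bounds decay geometrically on both sides of $i$. Summing them proves (i).

For (ii), put $l=i+i_0$ and $s=S_\lambda f$. For large $i_0$, (5.2) gives

$$\|f-s\|_\Delta^2\le C_12^{-i_0}U_l\le c_0a_l^2(N_l/n)d_l^{2m-2}.$$

Moreover $|s|_m^2\le C_1U_l/\lambda\le C_2a_l^2/b_l$, where $C_2=C_14^{2m(i_0+1)}$. Take $e_0=1/(64C_2)$ and apply Lemma 4.5(ii) to the $l$th cluster, with $w=b_l/(16C_2)$. The resulting lower bound is $cU_lb_l^{-2j}\ge c'U_ib_i^{-2j}$. ∎

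Chains will deal with large values of $\lambda$. Small values are ruled out by the noise.

**LEMMA 5.4.** *Let $n^{-1/2}\le t\le n^{-1/(2k+1)}$ and $R=1/(nt^{2j+1})$. Suppose $\Delta$ contains the coarse grid and has no other points in $[\frac12,\frac34)$, and suppose $f=0$ on this interval. Assume that, for some $c_2>0$,*

$$|f-S_\lambda f|_j^2\ge c_2R\qquad\text{for all }\lambda\ge t^{2m}.\tag{5.5}$$

*Then $\inf_{\lambda\ge0}E|f-S_\lambda y|_j^2\ge cR$ for large $n$. In the independent case, for each $\alpha>0$ there is $c_\alpha>0$ such that, for large $n$,*

$$\Pr\Big\{\inf_{\lambda\ge0}|f-S_\lambda y|_j^2\ge c_\alpha R\Big\}\ge1-\alpha.$$

*The constants and the threshold for $n$ depend only on $m,c_2,\sigma$ and, in the second assertion, on $\alpha$ and the error distribution.*

*Proof.* Let $K\ge1$ be fixed, and put $\lambda_1=(Kt)^{2m}$. For $\lambda\ge\lambda_1$ the bound in expectation follows from (5.1) and (5.5). Lemmas 2.7 and 2.8 give

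$$E\sup_{\lambda\ge\lambda_1}|S_\lambda\varepsilon|_j^2\le C\sigma^2R/K.$$

For large $K$ this supremum is at most $c_2R/4$ with probability at least $1-\alpha/2$. On that event $|f-S_\lambda y|_j^2\ge c_2R/4$ for all $\lambda\ge\lambda_1$.

To treat $\lambda\le\lambda_1$, choose a multiple $w$ of $H$ in $[Kt,2Kt]$. Take at least $c/w$ disjoint intervals $T_p=[\zeta_p,\zeta_p+(m+1)w]$ in $[\frac12,\frac34)$, with each $\zeta_p$ a coarse point. Define

$$v_p(x)=\sum_{l=0}^m(-1)^l\binom ml\phi\Big(\frac{x-\zeta_p}{w}-l\Big),\qquad Z_p=\langle\varepsilon,v_p\rangle_\Delta.$$

Since $w$ is a multiple of $H$, we have $\langle\pi,v_p\rangle_\Delta=0$ for every polynomial $\pi$ of degree less than $m$. With $s=S_\lambda y$, (2.2) reads

$$Z_p=\langle s-\pi,v_p\rangle_\Delta+\lambda\langle s,v_p\rangle_m.$$

Choose $\pi$ of degree less than $j$ (zero if $j=0$) so that $\|s-\pi\|_{L_2(T_p)}\le Cw^j\|s^{(j)}\|_{L_2(T_p)}$. On each coarse cell in $T_p$, the function $s-\pi$ is a polynomial of degree less than $2m$. Its discrete norm over $T_p$ is therefore at most $C\|s-\pi\|_{L_2(T_p)}$. In the second term, integrate by parts and use $\lambda|v_p|_{2m-j}\le Cw^{j+1/2}$. We obtain $|Z_p|\le Cw^{j+1/2}\|s^{(j)}\|_{L_2(T_p)}$. Hence, for every realization of the noise,

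$$\inf_{0\le\lambda\le\lambda_1}|f-S_\lambda y|_j^2\ge cw^{-2j-1}\sum_pZ_p^2.$$

Since $w/H\to\infty$, we have $EZ_p^2=\sigma^2\|v_p\|_\Delta^2/n\ge c\sigma^2w/n$. Taking expectations proves the first assertion.

In the independent case the $Z_p$ are independent and identically distributed, and their number tends to infinity. By Lindeberg's theorem $Z_p/(EZ_p^2)^{1/2}$ is asymptotically standard normal, uniformly in $t$. Thus $\Pr\{Z_p^2\ge EZ_p^2\}\ge\frac14$ for large $n$. With probability tending to one, this inequality holds for at least one eighth of the indices $p$, and then $\sum Z_p^2\ge c\sigma^2/n$. ∎

We can now prove the main theorem. The value $r=\infty$ means that no separation is required.

**THEOREM 5.6.** *Let $0\le j<k<m$, $\kappa\ge4$ and $\sigma>0$. For $8\le r\le\infty$, let $\mathcal P=\mathcal P(n,\kappa/n,1/(rn))$, let $R_j=R_j(n,r)$ be given by (1.2), and put*

$$t=\max\Big\{\big(nr^{\nu/(2m-1)}\big)^{-1/(2k+1)},\ n^{-1/(2k+1-\omega)}\Big\}.$$

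*The following hold for all large $n$, with constants and thresholds independent of $r$.*

(i) *For $\lambda=t^{2m}$, every $\Delta\in\mathcal P$ and every $f\in W_2^k$,*

$$E|f-S_\lambda y|_j^2\le C(m,\kappa)\big(|f|_k^2+\sigma^2\big)R_j.$$

(ii) *There are $\Delta\in\mathcal P$ and $f$ with $|f|_k\le1$, depending on $n$ and $r$, such that*

$$\inf_{\lambda\ge0}E|f-S_\lambda y|_j^2\ge c(m,\sigma)R_j.$$

(iii) *In the independent case, for each $\alpha>0$ there are $c_\alpha>0$ and $n_\alpha$ such that, for $n\ge n_\alpha$, the same $\Delta$ and $f$ satisfy*

$$\Pr\Big\{\inf_{\lambda\ge0}|f-S_\lambda y|_j^2\ge c_\alpha R_j\Big\}\ge1-\alpha.$$

*Proof.* Put $\rho=\min\{r^{1/(2m-1)},t^{-1/(2m-2)}\}\ge1$. The definition of $t$ gives

$$n^{-1/2}\le t\le n^{-1/(2k+1)},\qquad t^{2k+1}\rho^\nu=\frac1n,\qquad R_j=\frac1{nt^{2j+1}}=t^{2(k-j)}\rho^\nu.$$

For (i), apply Theorem 4.2 with $h=\kappa/n$ and $q=\underline\Delta$. Then $\ell$ is comparable to $t$, and $\delta\ge ct/\rho$, with constants depending on $\kappa$. The first term in (5.1) is therefore at most $CR_j|f|_k^2$. By Lemmas 2.7 and 2.8, the second is at most $C\sigma^2t^{-2j}n^{-1}\operatorname{Tr}A(\lambda)\le C\sigma^2R_j$.

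For (ii) and (iii) we may take $r$ finite, since $t$ and $R_j$ do not depend on $r$ once it is large enough. We use the assembly described before Theorem 4.6, with $h=4/n$ and $q=1/(rn)$. By Lemma 5.4, it suffices to find clusters in $[0,\frac14]$ and a function $f$ supported in $[0,\frac12]$ which satisfy $|f|_k\le C$ and (5.5). The constants $c_1,C_1,i_0,e_0,\rho_0$ below depend only on $m$ and $k$, and are fixed in that order.

*The chain.* Suppose first that $\rho\ge\rho_0$. Let $i_*$ be the largest integer with $8^{i_*}\le\rho^\nu$. Put $\mu=t\rho^{2m-2}$, so that $\mu\le1$ and $\mu\le rt/\rho$. For $0\le i\le i_*+i_0$ set

$$b_i=4^it,\qquad \delta_i=\frac{b_i}{\rho}\,8^{i/(2m-2)},\qquad N_i=m\Big\lfloor\frac{2^{-i}n\mu}{4m}\Big\rfloor,\qquad a_i^2=8^{-i}\Big(\frac{\rho}{b_i}\Big)^\nu.$$

Then $\sum N_i\le n/2$ and $N_i\eta\le\mu/(2r)\le\delta_i/2$. Also, uniformly in $r$,

$$2^{-i}n\mu\ge2^{-i_0}nt\to\infty,\qquad b_i\le4^{i_0}t\rho^{2\nu/3}\le4^{i_0}t^{1/3}\to0.$$

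For large $n$ we can therefore choose a multiple $d_i$ of $N_i\eta$ in $[\delta_i/2,\delta_i]$. We can also choose coarse points $z_i$ whose windows are disjoint and lie in $[0,\frac14]$. For large $\rho_0$,

$$d_i/b_i\le8^{i_0/(2m-2)}\rho^{\omega-1}\le e_0.$$

The identities

$$2^{-i}\mu\,\delta_i^{2m-2}=b_i^{2m-1},\qquad U_i=8^{-i}\rho^\nu b_i^{2k},\qquad a_i^2\delta_i^\nu=8^{-i(1-\omega)}$$

show that (5.2) holds and that $|F|_k\le C$. They also give $U_i\ge b_i^{2k}$ for $i\le i_*$, and $U_{i_*}\le8b_{i_*}^{2k}$.

Write $b=b_{i_*}$ and $w=c_1b$, where $0<c_1\le1$, and define

$$\chi(x)=w^{k-1/2}\phi\big((x-\tfrac14)/w\big),\qquad f=F+\chi.$$

Then $|f|_k\le C$ and $|\chi|_m^2=|\phi|_m^2w^{2k-2m}$. For large $n$ we also have $\|\chi\|_\Delta^2\le Cw^{2k}$.

*The range $\lambda\ge b^{2m}$.* By Lemma 5.3(i),

$$|S_\lambda f|_m^2\le J_\lambda(f)/\lambda\le b^{-2m}J_{b^{2m}}(f)\le Cb^{2k-2m},$$

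with $C$ independent of $c_1$ and $i_0$. Since $k<m$, we can fix $c_1$ so small that Lemma 4.5(i) applies to $\chi$. It gives

$$|f-S_\lambda f|_j^2\ge cb^{2(k-j)}\ge c\,16^{i_*}t^{2(k-j)}\ge c'R_j.$$

*The range $t^{2m}\le\lambda\le b^{2m}$.* Choose $0\le i\le i_*$ with $(b_i/4)^{2m}\le\lambda\le b_i^{2m}$. Then

$$J_\lambda(\chi)\le\lambda|\chi|_m^2\le Cb_i^{2k}\le CU_i.$$

Hence $J_\lambda(f)\le C_1U_i$, with $C_1$ independent of $i_0$. Take $i_0$ and $e_0$ from Lemma 5.3(ii). That lemma yields

$$|f-S_\lambda f|_j^2\ge cU_ib_i^{-2j}=c\,(16^{k-j}/8)^iR_j\ge cR_j.$$

This proves (5.5) for $\rho\ge\rho_0$.

If $\rho<\rho_0$, use no clusters and take $F=0$ and $b=t$. The argument for $\lambda\ge b^{2m}$ then gives the lower bound $ct^{2(k-j)}\ge c\rho_0^{-\nu}R_j$. ∎

*Remark.* The partitions in (ii) have mesh ratio at most $4r$, and $\tau_j<2(k-j)/(2k+1)$. Conversely, partitions of bounded mesh ratio lie in a class $\mathcal P$ with $\kappa$ and $r$ fixed. So for $k<m$, the rate (1.1) is attainable uniformly over $|f|_k\le1$ and all partitions of mesh ratio at most $r_n$ if and only if $r_n$ is bounded.

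The function in Theorem 5.6(ii) changes with $n$. At the cost of a logarithmic factor, it can be kept fixed.

**THEOREM 5.7.** *Let $1\le k<m$. There are a function $f\in W_2^k$ and, for all large $n$, partitions $\Delta_n$ of $n$ points with $\bar\Delta_n\le4/n$, such that in the independent case*

$$\Pr\Big\{\inf_{\lambda\ge0}|f-S_\lambda y|_j^2\ge n^{-\tau_j}(\log n)^{-4}\Big\}\to1,\qquad0\le j<k.$$

*Proof.* Let $i_1$ be a large constant. For the integers $i\le-i_1$ put

$$b_i=4^i,\qquad z_i=4b_i,\qquad d_i=(i^2b_i^{2m-1})^{1/(2m-2)},\qquad a_i^2=i^{-2}d_i^{-\nu}.$$

Let $f=\sum a_iP_{z_i,d_i}$. The windows $[2b_i,6b_i]$ are disjoint, and the series converges in $W_2^k$ because $\sum i^{-2}<\infty$. We have $U_i=|i|^{-2-2\omega}b_i^{2k-\omega}$, and $d_i/b_i\to0$ as $i\to-\infty$.

Form $\Delta_n$ from the coarse grid, the clusters $(z_i,d_i,m\lfloor n/(mi^2)\rfloor)$ for which $b_i\ge1/n$, and enough points of $[\frac34,1]$ to make $n$ in all. For large $i_1$ and $n$ these clusters form a chain. Its function $F$ satisfies

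$$J_\lambda(f-F)\le\sup|f-F|^2\le C\max_{b_i<1/n}d_i^{2k-1}\le C/n.$$

Define $t$ by $t^{2k+1-\omega}=(\log n)^4/n$, and put $R=1/(nt^{2j+1})$. If $b_i\ge t$, then $|i|\le\log n$, and so

$$U_i\ge1/(nt)\ge 1/n,\qquad U_ib_i^{-2j}\ge R.$$

By Lemma 5.3(i), $J_\lambda(f)\le C_1U_i$ for such $i$ and $\lambda\le b_i^{2m}$, with $C_1$ independent of $i_1$. Take $i_0$ and $e_0$ from Lemma 5.3(ii), and fix $i_1$ so large that $d_i\le e_0b_i$ for all $i\le-i_1$. Then (5.5) holds in the range $t^{2m}\le\lambda\le b_{-i_1-i_0}^{2m}$.

For larger $\lambda$, the quantity $|S_\lambda f|_m^2\le\sup f^2/\lambda$ is bounded independently of $n$. On the other hand, $|a_iP_{z_i,d_i}|_m\to\infty$ as $i\to-\infty$. Lemma 4.5(i), applied to one fixed summand, bounds $|f-S_\lambda f|_j$ below by a positive constant. Thus (5.5) holds throughout, and Lemma 5.4 applies for every $\alpha>0$. Finally,

$$R=n^{-\tau_j}(\log n)^{-4(1-\tau_j)},$$

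and $\tau_j>0$. Hence $c_\alpha R\ge n^{-\tau_j}(\log n)^{-4}$ for all large $n$. ∎
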